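\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Leb}{\mathcal{L}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{{\rm BP}}
\newcommand{\TD}{{\rm TD}}
\newcommand{\CD}{{\rm CD}}
\newcommand{\inter}{{\rm int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Breakdown of optimal transport maps:\\ which costs give the Tukey depth?}
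\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) proved that the breakdown point of an optimal transport map is the Tukey depth of the evaluation point whenever the cost $h(x-y)$ is strictly convex, superlinear and satisfies the cone condition of Gangbo and McCann. We prove the converse, in dimension at least two and for absolutely continuous reference measures. Among nonnegative strictly convex $h$, the two remaining conditions are necessary: if either fails, the worst-case breakdown point of the transport median, over all targets and centrally symmetric references, drops from $1/2$ to $0$. For radial convex costs of linear growth, such as the Huber loss, we compute the exact worst-case breakdown point over targets in a ball around the evaluation point. For strictly convex costs that grow between two multiples of a power $p>1$, we find the sharp lower bound. We also construct an analytic, strictly convex, superlinear cost whose breakdown point is identically zero. Finally, no continuous coercive $h$ improves on the Tukey depth uniformly over targets, whereas a suitable Jensen divergence does.
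\end{abstract}

{\small\noindent\emph{MSC2020 subject classifications. Primary:} 62G35, 49Q22.}

\section{Introduction}
Let $Q$ be a reference measure and $P$ a target measure on $\R^d$, and let $c$ be a cost function. A Monge map is a solution of
\begin{equation}\label{eq:MP}\tag{MP}
\inf_{T:\,T\#Q=P}\int c(x,T(x))\,dQ(x),
\end{equation}
where $T\#Q$ is the image of $Q$ under $T$. Its value $T(u)$ serves as a multivariate quantile of $P$ \citep{CGHH,HBCM}. When $Q$ is symmetric about the origin, $T(0)$ is the transport median. The breakdown point of $T(u)$ measures how much of $P$ has to be contaminated before this value can be driven to infinity.

For the quadratic cost, \citet{AG} and \citet{PP} identified the breakdown point with the Tukey depth of $u$ in $Q$. \citet{GA} obtained the same formula for all costs $c(x,y)=h(x-y)$ satisfying the three hypotheses of \citet{GM}, namely strict convexity, a cone condition and superlinear growth. To our knowledge this is the widest class of costs for which the breakdown point is known. The complementary question of local robustness is studied by \citet{GSWA}.

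The last two hypotheses come from the existence theory for Monge maps, and one might expect them to be irrelevant to robustness. Superlinear growth is particularly restrictive, because it excludes the losses with bounded score that are the usual choice in robust statistics. \citet{Ronchetti} suggested using the Huber loss as a transportation cost, and \citet{CG} showed that the resulting barycenters have breakdown point essentially $1/2$. It is natural to ask whether the Tukey depth formula extends to such costs, or whether they do even better.

We show that, for $d\geq2$, the theorem of \citet{GA} cannot be extended to a single further nonnegative strictly convex $h$. Such a cost satisfies the Tukey depth formula if and only if it satisfies the hypotheses of Gangbo and McCann, and otherwise the transport median has no positive breakdown guarantee valid for all targets and symmetric references (Theorem~\ref{thm:converse}). The two hypotheses fail in different ways. Without superlinear growth, the infimum of the breakdown point over targets is zero at every $u$. For Huber-type costs this does not require a specially chosen target: for almost every sample, a sufficiently large change of scale lets one outlier break any given empirical quantile. With superlinear growth but without the cone condition, the breakdown point remains independent of the target, but it can vanish identically. We also show that no continuous coercive $h$, convex or not, has a worst-case breakdown point above the Tukey depth, and we give a smooth cost of another form that does.

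\section{Main results}
Throughout, $d\geq2$ and the reference probability measure $Q$ is absolutely continuous with respect to the Lebesgue measure $\Leb$. Targets are arbitrary Borel probability measures unless stated otherwise. We write $\B_R(x)$ for the \emph{closed} Euclidean ball and $\Sph$ for the unit sphere.

\subsection{Background in optimal transportation}
For $c(x,y)=h(x-y)$, the hypotheses of \citet{GM} are the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The function $h$ is finite, nonnegative and strictly convex on $\R^d$.
\item\label{A2} For all $r>0$ and $\theta\in(0,\pi)$, and all $q$ of sufficiently large norm, there is $e\in\Sph$ such that $h(q+w)\leq h(q)$ for every $w$ in
$$ {\rm Cone}(r,\theta,e)=\{w:\ \|w\|\cos(\theta/2)\leq\ip ew\leq r\}.$$
\item\label{A3} $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
Since we shall drop some of them, we set up the problem for any continuous $c\geq0$. A function $f:\R^d\to\R\cup\{-\infty\}$ with $f\not\equiv-\infty$ is \emph{$c$-concave} if $f=\inf_{(y,t)\in\mathcal T}\{c(\cdot,y)-t\}$ for a nonempty $\mathcal T\subset\R^d\times\R$. We write $(x,y)\in\partial^cf$, or $y\in\partial^cf(x)$, if
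$$ f(z)\leq f(x)+c(z,y)-c(x,y)\qquad\text{for all }z\in\R^d.$$
In that case $f(x)$ is finite. The set $\partial^cf$ is closed and $c$-cyclically monotone, meaning that $\sum_{i=1}^N[c(x_{i+1},y_i)-c(x_i,y_i)]\geq0$ for any of its points $(x_i,y_i)$, with $x_{N+1}=x_1$. We call $f$ a \emph{potential from $Q$ to $P$} if some coupling of $Q$ and $P$ is concentrated on $\partial^cf$. Such a coupling is optimal whenever the optimal cost is finite \citep[Theorem~5.10]{Villani}. The next facts are classical, and we recall their proof in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:existence}
For every continuous $c\geq0$ and every $P$, there is a potential $f$ from $Q$ to $P$. Suppose further that $c(x,y)=h(x-y)$ satisfies \ref{A1}, or that $c$ is $C^1$ and $y\mapsto\nabla_xc(x,y)$ is injective for each $x$. Then, for every potential $f$, the set $\partial^cf(x)$ is a singleton $\{T(x)\}$ for $Q$-a.e.\ $x$, and $T\#Q=P$.
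\end{lemma}

Thus Monge maps exist under \ref{A1} alone, and $\partial^cf$ extends them to set-valued maps on $\R^d$. We do not need them to be unique.

\subsection{Breakdown point of the Monge map}
\begin{definition}\label{def:BP}
Fix $\eps\in(0,1)$ and consider all potentials $f$ from $Q$ to measures $(1-\eps)P+\eps\mu$, where $\mu$ is any probability measure. We say that $\eps$ \emph{causes breakdown at $u$} if the union of the sets $\partial^cf(u)$ is unbounded or one of them is empty. The breakdown point $\BP(u;Q,P)$ is the infimum of these $\eps$, or $1$ if there are none.
\end{definition}

This is Definition~2.3 of \citet{GA}, with an empty value counted as having escaped to infinity, as it is in their Lemma~3.4. For compactly supported $P$ none of our upper bounds relies on empty values; see Remark~\ref{rem:empty}. The benchmark is the Tukey depth
$$\TD(u;Q)=\inf_{v\in\Sph}Q(\{x:\ip v{x-u}\leq0\}).$$
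Our first result says that it cannot be improved uniformly over targets, even if convexity is abandoned.

\begin{theorem}\label{thm:ceiling}
Let $c(x,y)=h(x-y)$, where $h\geq0$ is continuous and $h(x)\to\infty$ as $\|x\|\to\infty$. Then, for every $Q$ and $u$,
$$\inf_P\BP(u;Q,P)\leq\TD(u;Q).$$
\end{theorem}

Our main result identifies the strictly convex costs that attain this bound.

\begin{theorem}\label{thm:converse}
Let $c(x,y)=h(x-y)$ satisfy \ref{A1}. The following are equivalent.
\begin{enumerate}
\item Both \ref{A2} and \ref{A3} hold.
\item $\BP(u;Q,P)=\TD(u;Q)$ for all $Q$, $P$ and $u$.
\item For the standard Gaussian $Q$, we have $\BP(0;Q,P)\geq1/2$ for all $P$.
\item There is $\delta>0$ such that $\BP(0;Q,P)\geq\delta$ for all $P$ and all $Q$ invariant under $x\mapsto-x$.
\end{enumerate}
\end{theorem}

That (i) implies the other statements is Theorem~2.4 of \citet{GA}. The reverse implications are new. We now quantify what is lost with each hypothesis.

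\subsection{Costs without superlinear growth}
\begin{theorem}\label{thm:linear}
Assume that \ref{A1} holds and \ref{A3} fails. Then, for every $Q$, $u$ and $\eps>0$, there is a finitely supported $P$ with $\BP(u;Q,P)\leq\eps$.
\end{theorem}

More can be said for \emph{Huber-type costs}, by which we mean
\begin{equation}\label{eq:H}\tag{H}
c(x,y)=\rho(\|x-y\|),\qquad \rho:[0,\infty)\to[0,\infty)\text{ convex and nondecreasing},\qquad\lim_{t\to\infty}\frac{\rho(t)}t=1 .
\end{equation}
Strict convexity is not required here. Examples are the normalized Huber loss, $\sqrt{1+t^2}$ and $\log\cosh t$. We write $P_\sigma$ for the image of $P$ under $y\mapsto\sigma y$.

\begin{theorem}\label{thm:huber}
Assume \eqref{eq:H}.
\begin{enumerate}
\item For every $Q$, $u$ and $R\geq0$,
$$\inf_{P:\,P(\B_R(u))=1}\BP(u;Q,P)=\inf_{v\in\Sph}Q\Big(\Big\{x:\ip v{x-u}\geq\rho(R)-\rho\big(\big|R-\|x-u\|\big|\big)\Big\}\Big).$$
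\item Let $Q$ be uniform on a convex body and let $P\ll\Leb$. Then, for every $\eps>0$, the outer $Q$-measure of $\{u:\BP(u;Q,P_\sigma)>\eps\}$ tends to zero as $\sigma\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Dependence on the target]\label{rem:target}
Take $\rho(t)=\sqrt{1+t^2}$, $u=0$ and a rotation invariant $Q$ on $\B_1(0)$. For $R=0$, the set in (i) contains more than half of each sphere about the origin. Hence $\BP(0;Q,\delta_0)>1/2$, and the infimum over $P$ in Theorem~\ref{thm:ceiling} cannot be omitted. For $R>1\geq s\geq0$ we have $s\rho'(R-1)\leq\rho(R)-\rho(R-s)\leq s\rho'(R)$. Within $\B_1(0)$, the set in (i) therefore lies between the circular cones of half-angles $\arctan(1/R)$ and $\arctan(1/(R-1))$. The worst-case breakdown point of the median is thus of exact order $R^{1-d}$ as $R\to\infty$.
\end{remark}

\subsection{Costs without the cone condition}
Under \ref{A1} and \ref{A3}, the role of halfspaces is played by limits of translated sublevel sets of $h$. Let $\mathcal C_h$ be the family of closed convex sets $C$ for which some sequence with $\|q_n\|\to\infty$ satisfies
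\begin{equation}\label{eq:limitset}
h(q_n+w)-h(q_n)\longrightarrow\begin{cases}-\infty&\text{if }w\in\inter(C),\\+\infty&\text{if }w\notin C.\end{cases}
\end{equation}
These sets are analogous to horoballs, which \citet{JCM} use in a different way to define a depth on Hadamard manifolds.

\begin{proposition}\label{prop:formula}
Under \ref{A1} and \ref{A3}, $\BP(u;Q,P)=\inf_{C\in\mathcal C_h}Q(u+C)$ for all $Q$, $P$ and $u$.
\end{proposition}

The next theorem gives the best guarantee that follows from two-sided power growth. For $\theta\in(0,\pi/2]$, define the cone depth
$$\CD_\theta(u;Q)=\inf_{v\in\Sph}Q(\{x:\ip v{x-u}\geq\|x-u\|\cos\theta\}),$$
so that $\CD_{\pi/2}=\TD$.

\begin{theorem}\label{thm:pinching}
Fix $p>1$ and $\theta\in(0,\pi/2]$.
\begin{enumerate}
\item If $h$ satisfies \ref{A1} and
\begin{equation}\label{eq:pinch}
1\leq\liminf_{\|x\|\to\infty}\frac{h(x)}{\|x\|^p}\leq\limsup_{\|x\|\to\infty}\frac{h(x)}{\|x\|^p}\leq\frac1{\sin^p\theta},
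\end{equation}
then $\BP(u;Q,P)\geq\CD_\theta(u;Q)$ for all $Q$, $P$ and $u$.
\item There is an even, real analytic $h$ satisfying \ref{A1} and \eqref{eq:pinch} for which $\BP(u;Q,P)=\CD_\theta(u;Q)$ for all $Q$, $P$ and $u$.
\item Let $\omega:[0,\infty)\to[1,\infty)$ tend to infinity at infinity. There is an even, real analytic $h$ satisfying \ref{A1} and
$$\|x\|^p\leq h(x)\leq\|x\|^p\omega(\|x\|)+\|x\|+1$$
for which $\BP(u;Q,P)=0$ for all $Q$, $P$ and $u$.
\end{enumerate}
\end{theorem}

For rotation invariant $Q$, the value $\CD_\theta(0;Q)$ is the normalized area of a spherical cap of angle $\theta$. Any fixed gap between the constants in \eqref{eq:pinch} therefore allows the breakdown point of the median to be exponentially small in $d$.

We end this subsection with two explicit costs built from one function. The second is its Jensen divergence \citep{BR}; for $g=\|\cdot\|^2$ that divergence would be $\|x-y\|^2/4$.

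\begin{proposition}\label{prop:examples}
Let $g(x)=\sum_{i=1}^d\exp(x_i^2)$. The following hold for all $Q$, $P$ and $u$.
\begin{enumerate}
\item If $c(x,y)=g(x-y)$, then
$$\BP(u;Q,P)=\min_{s\in\{-1,1\}^d}Q(\{x:s_i(x_i-u_i)\leq0\text{ for all }i\})\leq2^{-d}.$$
\item If $c(x,y)=\frac12g(x)+\frac12g(y)-g(\frac{x+y}2)$, then
$$\BP(u;Q,P)=\min_{1\leq i\leq d}\ \min_{s\in\{-1,1\}}Q(\{x:s(x_i-u_i)\geq0\})\geq\TD(u;Q).$$
\end{enumerate}
\end{proposition}

\begin{remark}[Beyond the Tukey depth]
The cost in (ii) is smooth, symmetric and nonnegative. Since $\nabla g$ is injective, it has Monge maps by Lemma~\ref{lem:existence}. Its breakdown point is $1/2$ at a coordinatewise median of any $Q$. For $Q$ uniform on $[0,1]^d$, its average over $u\sim Q$ is $1/(2d+2)$, whereas the average Tukey depth is at most $(e/4)^d$. Indeed, for $u\in(0,1/2]^d$ the halfspace $\{\sum_ix_i/u_i\leq d\}$ has mass at most $d^d\prod_iu_i/d!\leq e^d\prod_iu_i$, and the other $u$ follow by symmetry.
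\end{remark}

\subsection{Finite sample breakdown point}
Fix distinct reference points $u_1,\dots,u_n$. Given data $x_1,\dots,x_n$, an empirical Monge map matches the $u_i$ with the observations at minimal total cost. Its finite sample breakdown point at $u_j$ is the least fraction of observations whose replacement can make the value at $u_j$ unbounded. Under \ref{A1}--\ref{A3}, \citet[Theorem~2.7]{GA} bound it from below by $1/n$ plus the smallest fraction of the $u_i$ in an open halfspace with $u_j$ on its boundary. For the costs above, one outlier can be enough.

\begin{theorem}\label{thm:finite}
In each of the following cases, the finite sample breakdown point equals $1/n$ at every $u_j$.
\begin{enumerate}
\item The cost is the one constructed for Theorem~\ref{thm:pinching}\,(iii), and the data are arbitrary.
\item The cost satisfies \eqref{eq:H}, and the data are $\sigma x_1,\dots,\sigma x_n$. Here $(x_1,\dots,x_n)$ lies outside a Lebesgue null set determined by the $u_i$, and $\sigma$ exceeds a threshold depending on $\rho$, the $u_i$ and the $x_i$.
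\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:finite}.

\section{Proof of the main results}
We first state three lemmas that reduce breakdown to the behavior of cost increments at infinity. We then prove the characterization, and finally the quantitative results. Given $u$, we use the notation
$$\Delta_y(x)=c(x,y)-c(u,y),\qquad m_K(x)=\inf_{y\in K}\Delta_y(x)\quad(\emptyset\neq K\subset\R^d).$$
We write $z_n\to\infty$ for $\|z_n\|\to\infty$. If $c(x,y)=h(x-y)$ and $z_n=u-q_n$, then
$$\Delta_{z_n}(u+w)=h(q_n+w)-h(q_n),$$
and we pass between $z_n$ and $q_n$ without further comment. We often use the following form of Fatou's lemma: if $Q(E_n)\geq a$ for infinitely many $n$, then the points lying in infinitely many $E_n$ have mass at least $a$.

\subsection{Three technical lemmas}
The lemmas are proved in Appendix~\ref{app:lemmas}. Lemma~\ref{lem:upper}\,(i) adapts the two-point monotonicity argument of \citet[Lemma~3.4]{GA}, and the idea of following the sublevel sets of $h$ comes from their Lemma~3.1. The first two lemmas hold for every continuous $c\geq0$.

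\begin{lemma}[Lower bound]\label{lem:lower}
Suppose that $\eps$ causes breakdown at $u$. There is a sequence $z_n\to\infty$ such that, along each of its subsequences and for each nonempty compact $K$,
\begin{equation}\label{eq:lower}
Q\big(\{\limsup_n\Delta_{z_n}\geq m_K\}\big)\geq(1-\eps)P(K).
\end{equation}
In particular, if $\Delta_{z_n}\to-\infty$ on a Borel set $A$ along a subsequence, then $Q(A)\leq\eps$.
\end{lemma}

\begin{lemma}[Upper bounds]\label{lem:upper}
Let $z_n\to\infty$.
\begin{enumerate}
\item If $\Delta_{z_n}\to+\infty$ outside a Borel set $A$, then $\BP(u;Q,P)\leq Q(A)$ for every $P$.
\item For every nonempty $K\subset\R^d$, the infimum of $\BP(u;Q,P)$ over the measures $P$ with finite support in $K$ is at most $Q(\{\liminf_n\Delta_{z_n}\leq m_K\})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Limits of sublevel sets]\label{lem:limit}
Assume \ref{A1} and \ref{A3}. Every sequence $q_n\to\infty$ has a subsequence satisfying \eqref{eq:limitset} for a closed convex set $C$ having the origin on its boundary. The convergence is uniform on compact subsets of $\inter(C)$.
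\end{lemma}

\subsection{The characterization}
\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
Fix $v\in\Sph$. For $n\geq h(0)$, let $q_n$ maximize $\ip v\cdot$ on the compact set $\{h\leq n\}$. These sets exhaust $\R^d$, so $q_n\to\infty$. Suppose that $\ip vw>0$. Then $h(q_n+w)>n\geq h(q_n)$, whence $\liminf_n\Delta_{z_n}(u+w)\geq0$. On the other hand, $h(-kw)\to\infty$ as $k\to\infty$, so $h(-kw+w)<h(-kw)$ for some integer $k$. Hence $m_{\R^d}(u+w)<0$. Lemma~\ref{lem:upper}\,(ii) gives
$$\inf_P\BP(u;Q,P)\leq Q(\{x:\ip v{x-u}\leq0\}),$$
and we take the infimum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $D=\bigcup_q\partial h(q)$ be the set of all subgradients of $h$. We claim that $D$ is open. If $\xi\in\partial h(q)$, strict convexity shows that the minimum of $h-\ip\xi\cdot$ on the boundary of $\B_1(q)$ is larger than its value at $q$. The same is then true of $h-\ip{\xi'}\cdot$ for $\xi'$ near $\xi$. This convex function has a local, hence global, minimum, so $\xi'\in D$.

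Moreover, $D\neq\R^d$. Otherwise, for every $L$, the subgradient inequalities for $\pm L$ times the coordinate vectors would give $h(x)\geq L\max_i|x_i|-C_L$, and \ref{A3} would hold.

Fix $\eta\in D$ and let $\xi=\eta+re$, with $r>0$ and $e\in\Sph$, be a point of $\R^d\setminus D$ closest to $\eta$. Choose $q_n$ with $\eta+(1-1/n)re\in\partial h(q_n)$. The graph of $\partial h$ is closed and $\xi\notin D$, so $q_n\to\infty$. By the subgradient inequality,
\begin{equation}\label{eq:lin1}
\liminf_n\Delta_{z_n}(u+w)\geq\ip\eta w+r\ip ew .
\end{equation}
If $\zeta\in\partial h(q)$, then $h(q)-h(q-w)\leq\ip\zeta w$. As $D$ contains the open ball of radius $r$ about $\eta$,
\begin{equation}\label{eq:lin2}
m_{\R^d}(u+w)\leq\inf_{\zeta\in D}\ip\zeta w\leq\ip\eta w-r\|w\|.
\end{equation}
By \eqref{eq:lin1} and \eqref{eq:lin2}, the set $\{\liminf_n\Delta_{z_n}\leq m_{\R^d}\}$ is contained in the half-line $\{u-te:t\geq0\}$. It is $Q$-null because $d\geq2$, and Lemma~\ref{lem:upper}\,(ii) applies.
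\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Lemma~\ref{lem:upper}\,(i) gives $\BP(u;Q,P)\leq Q(u+C)$ for each $C\in\mathcal C_h$. Conversely, let $\eps$ cause breakdown, and apply Lemma~\ref{lem:limit} to the sequence from Lemma~\ref{lem:lower}. We obtain $C\in\mathcal C_h$ with $Q(u+\inter(C))\leq\eps$. The boundary of a convex set is Lebesgue null, so $Q(u+C)\leq\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
For completeness we first derive (ii) from (i). Let $C\in\mathcal C_h$ be obtained from $q_n\to\infty$. By \ref{A2}, there are $r_n\to\infty$, $\theta_n\to\pi$ and $e_n\in\Sph$ such that $h(q_n+\cdot)\leq h(q_n)$ on ${\rm Cone}(r_n,\theta_n,e_n)$ for large $n$. Along a subsequence, $e_n\to e$. Each $w$ with $\ip ew>0$ eventually belongs to these cones, so $w\in C$ by \eqref{eq:limitset}. Proposition~\ref{prop:formula} now shows that $\BP(u;Q,P)$ is at least $\TD(u;Q)$ and does not depend on $P$. Theorem~\ref{thm:ceiling} gives equality. Next, (ii) implies (iii) and (iv), because $\TD(0;Q)=1/2$ for symmetric $Q$.

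It remains to show that (iii) and (iv) both fail when (i) does. If \ref{A3} fails, this follows from Theorem~\ref{thm:linear}. Suppose that \ref{A3} holds and \ref{A2} fails. Then there are $r$, $\theta$ and $q_n\to\infty$ such that
\begin{equation}\label{eq:nocone}
\max_{w\in{\rm Cone}(r,\theta,e)}h(q_n+w)>h(q_n)\qquad\text{for all }n\text{ and all }e\in\Sph.
\end{equation}
Pass to the subsequence and the set $C$ given by Lemma~\ref{lem:limit}. Since the origin is on its boundary, $C$ lies in a halfspace $H=\{w:\ip ew\geq0\}$ with $e\in\Sph$.

Assume that $C=H$. The base $\{w\in{\rm Cone}(r,\theta,e):\ip ew=r\}$ is then a compact subset of $\inter(C)$, so $h(q_n+\cdot)\leq h(q_n)$ on it for large $n$. The cone is the convex hull of its base and the origin, so the inequality extends to the whole cone. This contradicts \eqref{eq:nocone}.

Hence $C\neq H$, and $\inter(H)\setminus C$ contains a ball $B$ of positive radius. For the standard Gaussian $Q$ and any $P$, Proposition~\ref{prop:formula} gives
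$$\BP(0;Q,P)\leq Q(C)\leq\tfrac12-Q(B)<\tfrac12 .$$
For $Q$ uniform on $B\cup(-B)$, it gives $\BP(0;Q,P)\leq Q(C)=0$.
\end{proof}

\subsection{Huber-type costs}
Under \eqref{eq:H}, the right derivative of $\rho$ increases to $1$. Consequently, if $z_n\to\infty$ and $z_n/\|z_n\|\to v$, then
\begin{equation}\label{eq:busemann}
c(x',z_n)-c(x,z_n)\longrightarrow-\ip v{x'-x},\qquad\text{locally uniformly in }(x,x').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:huber}\,(i)]
Let $K=\B_R(u)$ and $s=\|x-u\|$. The minimum of $\Delta_y(x)$ over $\|y-u\|=t$ is $\rho(|t-s|)-\rho(t)$. This is nonincreasing in $t$, because $\rho(|\cdot|)$ is convex on $\R$. Hence $m_K(x)=\rho(|R-s|)-\rho(R)$, and the set in the statement is
$$A_v=\{x:-\ip v{x-u}\leq m_K(x)\}.$$
Lemma~\ref{lem:upper}\,(ii) with $z_n=nv$, together with \eqref{eq:busemann}, gives the upper bound.

For the lower bound, let $P(K)=1$ and let $\eps$ cause breakdown. Take a subsequence in Lemma~\ref{lem:lower} with $z_n/\|z_n\|\to v$. Then $Q(\{x:-\ip v{x-u}<m_K(x)\})\leq\eps$. The set where equality holds meets each sphere about $u$ within a hyperplane, so it is Lebesgue null. Thus $Q(A_v)\leq\eps$.
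\end{proof}

For part (ii) we use two known results. First, for each probability measure $\nu$ there is exactly one coupling of $Q$ and $\nu$ whose support is cyclically monotone for the cost $-\ip xy$. It is induced by the $Q$-a.e.\ unique gradient of a convex function pushing $Q$ to $\nu$ \citep{McCann}. Second, Monge--Amp\`ere measures are superadditive: for convex $\psi_1,\psi_2:\R^d\to\R$ and Borel $E$,
\begin{equation}\label{eq:MA}
\Leb(\partial(\psi_1+\psi_2)(E))\geq\Leb(\partial\psi_1(E))+\Leb(\partial\psi_2(E));
\end{equation}
see \citet[Lemma~2.9]{Figalli}.

\begin{proof}[Proof of Theorem~\ref{thm:huber}\,(ii)]
Let $\Omega$ be the convex body, and write $1-\eps=(1-s)^d$, where we may assume that $s\in(0,1)$. Let $\bar P$ be the image of $P$ under $y\mapsto y/\|y\|$. It has no atoms, since $P\ll\Leb$ and $d\geq2$. Let $\phi$ be convex with $\nabla\phi\#Q=\bar P$. Fix $u_0\in\inter(\Omega)$ such that $v=\nabla\phi(u_0)$ exists and has norm one, and consider the open neighborhood
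$$U=(1-s)u_0+s\,\inter(\Omega)$$
of $u_0$. As $Q$-a.e.\ $u_0$ qualifies, countably many such sets cover a set of full $Q$-measure. It therefore suffices to prove that the outer measure of $\{u\in U:\BP(u;Q,P_\sigma)>\eps\}$ tends to zero.

\emph{Step 1: a contamination of $\bar P$ under which all of $U$ is sent to $v$.} The function $\phi$ is $1$-Lipschitz on $\inter(\Omega)$, so
$$\psi(w)=\sup_{x\in\inter(\Omega)}\{\ip xw-\phi(x)\},\qquad\chi(w)=\max_{x\in\Omega}\ip x{w-v},\qquad\tilde\psi=(1-s)\psi+s\chi$$
are finite convex functions on $\R^d$. All their subgradients lie in $\Omega$, and $\partial\chi(v)=\Omega$. At each differentiability point $x\in\inter(\Omega)$ of $\phi$ we have $x\in\partial\psi(\nabla\phi(x))$. It follows that $U\subset\partial\tilde\psi(v)$ and, by \eqref{eq:MA}, that
\begin{equation}\label{eq:dominate}
Q(\partial\tilde\psi(E))\geq(1-s)^dQ(\partial\psi(E))\geq(1-\eps)\bar P(E)\qquad\text{for all Borel }E\subset\Sph.
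\end{equation}
Put $\tilde\phi(x)=\max_{w\in\Sph}\{\ip xw-\tilde\psi(w)\}$. Wherever this convex function is differentiable, its gradient is the unique maximizer. Any $w\in\Sph$ with $x\in\partial\tilde\psi(w)$ is a maximizer. Hence $\nabla\tilde\phi=v$ a.e.\ on $U$, and \eqref{eq:dominate} gives
$$\nabla\tilde\phi\#Q=(1-\eps)\bar P+\eps\mu$$
for a probability measure $\mu$ on $\Sph$.

\emph{Step 2: convergence of the directions.} We follow the stability argument of \citet{McCann}. Let $f_{\sigma,t}$ be a potential from $Q$ to $(1-\eps)P_\sigma+\eps\mu_t$, where $\mu_t$ is the dilation of $\mu$ by $t$. Let $(X,Y)$ be a corresponding coupling, which depends on $(\sigma,t)$, and put $W=Y/\|Y\|$. The law of $W$ is always $\nabla\tilde\phi\#Q$. We claim that the law of $(X,W)$ converges weakly to that of $(X,\nabla\tilde\phi(X))$ as $\min(\sigma,t)\to\infty$.

Since $1/\|Y\|\to0$ in probability, every sequence of such parameters has a subsequence $(\sigma_n,t_n)$ along which $(X,W,1/\|Y\|)$ converges in law to some $\pi\otimes\delta_0$. Take $(x_1,w_1),\dots,(x_N,w_N)$ in the support of $\pi$. By weak convergence, there are $(x_i^n,y_i^n)\in\partial^cf_{\sigma_n,t_n}$ with $x_i^n\to x_i$, $y_i^n\to\infty$ and $y_i^n/\|y_i^n\|\to w_i$. With cyclic indices, \eqref{eq:busemann} yields
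$$0\leq\sum_{i=1}^N[c(x_{i+1}^n,y_i^n)-c(x_i^n,y_i^n)]\longrightarrow-\sum_{i=1}^N\ip{w_i}{x_{i+1}-x_i}.$$
Thus $\pi$ has cyclically monotone support, and the claim follows from uniqueness.

\emph{Step 3: breakdown on most of $U$.} Fix $\delta>0$ and an open neighborhood $O$ of $v$ with $\bar P(O)<\delta$. By Step~2, there is $\sigma_0$ such that $\Pr(X\in U,\,W\in O)\geq Q(U)-\delta$ whenever $\sigma,t\geq\sigma_0$. Since $\mu_t$ lives on the sphere of radius $t$, we also have $\Pr(W\in O,\,\|Y\|\neq t)\leq\bar P(O)<\delta$. Fix $\sigma\geq\sigma_0$. The closed sets
$$F_t=\{x:\partial^cf_{\sigma,t}(x)\text{ contains a point of norm }t\}$$
then satisfy $Q(U\cap F_t)\geq Q(U)-2\delta$ for all $t\geq\sigma_0$. The points of $U$ that lie in $F_t$ for infinitely many integers $t$ therefore have mass at least $Q(U)-2\delta$. At each of them $\eps$ causes breakdown. As $\delta$ is arbitrary, the proof is complete.
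\end{proof}

\subsection{Superlinear costs}
\begin{proof}[Proof of Theorem~\ref{thm:pinching}]
\emph{Step 1: proof of (i).} Let $\eps$ cause breakdown, and take a subsequence in Lemma~\ref{lem:lower} with $q_n/\|q_n\|\to-v$. Let $w\neq0$ make an angle $\varphi<\theta$ with $v$, and put $t_n=-\ip{q_n}w/\|w\|^2$. Then
$$\frac{t_n}{\|q_n\|}\to\frac{\cos\varphi}{\|w\|}>0,\qquad\frac{\|q_n+t_nw\|}{\|q_n\|}\to\sin\varphi .$$
For large $n$ we have $t_n\geq1$, and convexity together with \eqref{eq:pinch} gives
$$h(q_n+w)-h(q_n)\leq\frac{h(q_n+t_nw)-h(q_n)}{t_n}\leq\Big(\frac{\sin^p\varphi}{\sin^p\theta}-1+o(1)\Big)\frac{\|q_n\|^p}{t_n}\longrightarrow-\infty .$$
By Lemma~\ref{lem:lower}, the open cone with vertex $u$, axis $v$ and half-angle $\theta$ has mass at most $\eps$. Hence $\CD_\theta(u;Q)\leq\eps$.

\emph{Step 2: a convex function with corners in a dense set of directions.} Set $\theta_k=\theta$ for (ii) and $\theta_k=1/k$ for (iii). Let $\{v_k\}_{k\geq1}\subset\Sph$ have every unit vector as a limit point, and let $\Pi_k$ be the orthogonal projection onto $v_k^\perp$. For radii $r_k>0$ to be chosen, define the even convex functions
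$$N_k(x)=|\ip{v_k}x|+\cot\theta_k\,\|\Pi_kx\|,\qquad g_k(x)=r_k^p+p\,r_k^{p-1}(N_k(x)-r_k).$$
The Cauchy--Schwarz inequality gives $N_k(x)\leq\|x\|/\sin\theta_k$, and $t\mapsto t^p$ lies above its tangent at $r_k$. Therefore
\begin{equation}\label{eq:gk}
g_k(x)\leq\frac{\|x\|^p}{\sin^p\theta_k}\quad\text{for all }x,\qquad g_k(x)\leq0\quad\text{for }\|x\|\leq R_k:=(1-1/p)\,r_k\sin\theta_k .
\end{equation}
Starting from $r_0=0$, choose each $r_k$ so large that
$$R_k\geq\max(k,r_{k-1}),\qquad g_j(r_kv_k)\leq r_k^p\quad\text{for }1\leq j<k.$$
This is possible because each $g_j$ grows linearly. For (iii), require also that $\omega\geq1/\sin^p\theta_k$ on $[R_k,\infty)$. Let
$$h_0(x)=\max\big\{\|x\|^p,\ \sup_kg_k(x)\big\}.$$
By \eqref{eq:gk}, this even convex function is at most $\|x\|^p/\sin^p\theta$ in case (ii), and at most $\|x\|^p\omega(\|x\|)$ in case (iii). At $q_k=r_kv_k$ we have $g_j(q_k)\leq0$ for $j>k$, because $R_j\geq r_k$. Hence $h_0(q_k)=r_k^p=g_k(q_k)$, and $h_0\geq g_k$ yields
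\begin{equation}\label{eq:corner}
h_0(q_k+w)-h_0(q_k)\geq p\,r_k^{p-1}\big[\ip{v_k}w+\cot\theta_k\,\|\Pi_kw\|\big].
\end{equation}

\emph{Step 3: smoothing.} Every finite convex function on $\R^d$ is a uniform limit of real analytic convex functions \citep{Azagra}. Choose such a function $h_1$ with $h_0-1\leq h_1\leq h_0$, and set
$$h(x)=\tfrac12\big(h_1(x)+h_1(-x)\big)+\sqrt{1+\|x\|^2}.$$
Then $h$ is even, real analytic and strictly convex. It satisfies $h_0(x)\leq h(x)\leq h_0(x)+\|x\|+1$, which gives the required growth. Furthermore, $h(q+w)-h(q)$ and $h_0(q+w)-h_0(q)$ differ by at most $1+\|w\|$.

\emph{Step 4: proof of (ii) and (iii).} Fix $v\in\Sph$ and a subsequence with $v_k\to-v$. In case (ii), if $w\neq0$ makes an angle $\varphi>\theta$ with $v$, the bracket in \eqref{eq:corner} tends to $\|w\|\sin(\varphi-\theta)/\sin\theta>0$. Thus $h(q_k+w)-h(q_k)\to+\infty$. As $v$ is arbitrary, Lemma~\ref{lem:upper}\,(i) gives $\BP(u;Q,P)\leq\CD_\theta(u;Q)$, and equality follows from Step~1. In case (iii) we have $\cot\theta_k\to\infty$, so along the subsequence
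\begin{equation}\label{eq:needle}
h(q_k+w)-h(q_k)\to+\infty\qquad\text{for every }w\notin\R v .
\end{equation}
Lemma~\ref{lem:upper}\,(i) gives $\BP(u;Q,P)\leq Q(u+\R v)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We use the following observation. Let $q_n\to\infty$, and suppose that $sq_{n,i}=M_n:=\max_j|q_{n,j}|$ for a fixed index $i$ and sign $s$. Then, whenever $sw_i>0$,
\begin{equation}\label{eq:dominant}
g(q_n+w)-g(q_n)\geq\exp\big((M_n+|w_i|)^2\big)-d\exp(M_n^2)\longrightarrow+\infty .
\end{equation}

(i) Given $s\in\{-1,1\}^d$, take $q_n=ns$. Then \eqref{eq:dominant} applies to each $w$ outside the orthant $\{s_iw_i\leq0\text{ for all }i\}$, and Lemma~\ref{lem:upper}\,(i) gives the upper bound. Conversely, any $q_n\to\infty$ has a subsequence along which each coordinate converges in $[-\infty,\infty]$. Let $s_i$ be the sign of the limit, with $s_i=1$ if the limit is zero. Suppose that $s_iw_i<0$ for all $i$. The $i$th term of $g(q_n+w)-g(q_n)$ tends to $-\infty$ if the $i$th limit is infinite, and is bounded otherwise. So the sum tends to $-\infty$, and Lemma~\ref{lem:lower} gives the lower bound. The masses of the $2^d$ orthants add up to one.

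(ii) Here we put $q_n=(u+z_n)/2$, so that
$$\Delta_{z_n}(u+2w)=\tfrac12[g(u+2w)-g(u)]-[g(q_n+w)-g(q_n)].$$
Every $z_n\to\infty$ has a subsequence to which \eqref{eq:dominant} applies for some $i$ and $s$. Along it, $\Delta_{z_n}\to-\infty$ on $\{x:s(x_i-u_i)>0\}$, and Lemma~\ref{lem:lower} gives the lower bound. Conversely, given $i$ and $s$, let $q_n$ have $i$th coordinate $ns$ and all other coordinates zero. Then $\Delta_{z_n}\to+\infty$ on $\{x:s(x_i-u_i)<0\}$, and Lemma~\ref{lem:upper}\,(i) gives the upper bound.
\end{proof}

\section{Final remarks}
Theorem~\ref{thm:converse} gives the hypotheses of Gangbo and McCann a statistical meaning. A transport quantile is robust because a remote outlier cannot capture $u$ without capturing a large part of the reference measure, which a small amount of contamination cannot absorb. For strictly convex $h$, superlinear growth forces the outlier to capture a whole limiting sublevel set, and the cone condition makes this set a halfspace. Bounding the score removes the first mechanism. This is why a choice that protects M-estimators, and the barycenters of \citet{CG}, harms transport quantiles in the worst case.

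Two questions remain open. Theorem~\ref{thm:huber}\,(ii) concerns uniform reference measures and gives convergence in measure; we do not know whether it holds for every $Q$, or at every $u$. Also, Theorem~\ref{thm:ceiling} covers nonconvex costs, but we have not determined which of them attain the Tukey depth.

\appendix
\section{Finite sample breakdown point}\label{app:finite}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(i) Take $u=u_j$ and choose $v\in\Sph$ parallel to none of the vectors $u_i-u_j$, $i\neq j$. By \eqref{eq:needle}, there is $z_k\to\infty$ with $\Delta_{z_k}(u_i)\to+\infty$ for all $i\neq j$. Replace $x_1$ by $z_k$. Suppose that an optimal matching assigns $z_k$ to some $u_i\neq u_j$, and hence some $x_l$ to $u_j$. Exchanging the two assignments cannot decrease the cost, so $\Delta_{z_k}(u_i)\leq\Delta_{x_l}(u_i)$. This is impossible for large $k$. Thus every optimal matching eventually sends $u_j$ to $z_k$.

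(ii) Put $\bar x_i=x_i/\|x_i\|$. For almost every $(x_1,\dots,x_n)$, the numbers $S(\tau)=\sum_i\ip{u_{\tau(i)}}{\bar x_i}$ are distinct for distinct permutations $\tau$. Indeed, if $\tau(i)\neq\tau'(i)$ and the other observations are held fixed, the equation $S(\tau)=S(\tau')$ confines $\bar x_i$ to a hyperplane, and hence $x_i$ to a null set. By \eqref{eq:busemann},
$$\sum_i\big[c(u_{\tau(i)},t_ix_i)-c(0,t_ix_i)\big]\longrightarrow-S(\tau)\qquad\text{as }\min_it_i\to\infty .$$
So there is $\sigma_0$ such that the maximizer $\tau_*$ of $S$ is the unique optimal matching for $t_1x_1,\dots,t_nx_n$ whenever all $t_i\geq\sigma_0$. Given $\sigma\geq\sigma_0$ and $j=\tau_*(i)$, replace $\sigma x_i$ by $tx_i$ and let $t\to\infty$. The value at $u_j$ is $tx_i$, which is unbounded.
\end{proof}

\section{Proofs of the lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:existence}]
The arguments are those of \citet{McCann} and \citet{GM}; see also \citet[Chapters~5 and~10]{Villani}. Approximate $Q$ and $P$ weakly by empirical measures of $n$ points each. Their optimal matchings form a tight sequence of couplings with $c$-cyclically monotone supports. By continuity of $c$, any weak limit is a coupling of $Q$ and $P$ with the same property. Its support is contained in $\partial^cf$ for some $c$-concave $f$, as is every $c$-cyclically monotone set \citep[Theorem~2.7]{GM}.

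Now let $f$ be any potential. For large $k$, the set $\Gamma_k=\partial^cf\cap(\B_k(0)\times\B_k(0))$ is nonempty. Define
\begin{equation}\label{eq:restrict}
f_k(z)=\inf_{(x,y)\in\Gamma_k}\{f(x)+c(z,y)-c(x,y)\}.
\end{equation}
Then $f_k\geq f$, and $f_k(x)=f(x)$ for $(x,y)\in\Gamma_k$. Under either assumption on $c$, the function $f_k$ is locally Lipschitz, hence differentiable a.e. If $(x,y)\in\Gamma_k$, then $c(\cdot,y)-f_k$ is minimal at $x$. At a differentiability point this gives $\nabla f_k(x)\in\partial h(x-y)$, respectively $\nabla f_k(x)=\nabla_xc(x,y)$. Either relation determines $y$. Letting $k\to\infty$, we see that $\partial^cf(x)$ has at most one element for $\Leb$-a.e.\ $x$. The coupling is therefore induced by a map.
\end{proof}

For the next two proofs, note that the definition of $\partial^cf$ gives
\begin{equation}\label{eq:mono}
(u,z),(x,y)\in\partial^cf\quad\Longrightarrow\quad\Delta_y(x)\leq f(x)-f(u)\leq\Delta_z(x).
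\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Any coupling of $Q$ and $(1-\eps)P+\eps\mu$ gives mass at least $(1-\eps)P(K)$ to $\R^d\times K$. We distinguish the two forms of breakdown.

Suppose first that $z_n\in\partial^cf_n(u)$ and $z_n\to\infty$, for potentials $f_n$ as in Definition~\ref{def:BP}. By \eqref{eq:mono}, every $(x,y)\in\partial^cf_n$ with $y\in K$ satisfies $\Delta_{z_n}(x)\geq m_K(x)$. Hence $Q(\{\Delta_{z_n}\geq m_K\})\geq(1-\eps)P(K)$ for each $n$, and Fatou's lemma gives \eqref{eq:lower}.

Suppose instead that $\partial^cf(u)=\emptyset$ for such a potential $f=\inf_{(y,t)\in\mathcal T}\{c(\cdot,y)-t\}$. Choose $(z_n,t_n)\in\mathcal T$ with $a_n=c(u,z_n)-t_n\to f(u)\in[-\infty,\infty)$. Then $f\leq a_n+\Delta_{z_n}$. A finite limit point $z$ of $\{z_n\}$ would satisfy $f\leq f(u)+\Delta_z$, that is, $z\in\partial^cf(u)$. Hence $z_n\to\infty$. For all $(x,y)\in\partial^cf$,
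$$\liminf_n\Delta_{z_n}(x)\geq f(x)-f(u)\geq\Delta_y(x),$$
and \eqref{eq:lower} follows again.

For the last assertion, $m_K$ is finite when $K$ is compact. Thus \eqref{eq:lower} gives $1-Q(A)\geq(1-\eps)P(K)$, and we let $K$ increase to $\R^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
In both parts we may assume that the asserted bound is less than one. Let $\eps<1$ exceed it.

(i) Let $f_n$ be any potential from $Q$ to $(1-\eps)P+\eps\delta_{z_n}$. Suppose that $\partial^cf_n(u)$ meets a fixed ball $\B_R(0)$ for infinitely many $n$. For these $n$, \eqref{eq:mono} shows that each $x$ with $(x,z_n)\in\partial^cf_n$ belongs to
$$E_n=\big\{x:\Delta_{z_n}(x)\leq\max_{\|y\|\leq R}\Delta_y(x)\big\}.$$
Hence $Q(E_n)\geq\eps$. A point lying in infinitely many $E_n$ must be in $A$, so $Q(A)\geq\eps$, a contradiction. Thus $\partial^cf_n(u)$ eventually misses every ball, and $\eps$ causes breakdown.

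(ii) Let $\{y_k\}_{k\geq1}$ be a dense sequence in $K$, and put
$$\phi_N=\frac1N+\min_{k\leq N}\Delta_{y_k},\qquad G_N=\{x:\Delta_{z_n}(x)>\phi_N(x)\text{ for all }n\geq N\}.$$
The functions $\phi_N$ decrease to $m_K$. The sets $G_N$ therefore increase, and their union contains $\{\liminf_n\Delta_{z_n}>m_K\}$. Fix $N$ with $Q(G_N)>1-\eps$. Let $S(x)$ be the first $y_k$ attaining the minimum in $\phi_N(x)$, and define
$$P=S\#Q(\,\cdot\mid G_N).$$
This measure has finite support in $K$ and does not depend on $n$.

For $n\geq N$, let $f_n=\min(\phi_N,\Delta_{z_n})$. Set $T_n=S$ on $\{\phi_N<\Delta_{z_n}\}$ and $T_n=z_n$ elsewhere. Then $f_n$ is $c$-concave and $T_n(x)\in\partial^cf_n(x)$ for all $x$. Since $T_n=S$ on $G_N$, we have $T_n\#Q\geq Q(G_N)P\geq(1-\eps)P$. So $T_n\#Q=(1-\eps)P+\eps\mu_n$ for a probability measure $\mu_n$. Finally, $\Delta_{z_n}(u)=0<1/N=\phi_N(u)$. Hence $T_n=z_n$ on a neighborhood of $u$, and $\eps$ causes breakdown.
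\end{proof}

\begin{remark}\label{rem:empty}
Among our upper bounds, only Lemma~\ref{lem:upper}\,(i) can involve empty values. If $P$ has compact support, they can be avoided there too. Modify each potential $f$ as in \eqref{eq:restrict}, taking the infimum over all $(x,y)\in\partial^cf$ with $y$ in the compact support of the contaminated measure. The result is a potential for the same coupling. The limit point argument in the proof of Lemma~\ref{lem:lower} shows that its $c$-superdifferential is nonempty everywhere.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Write $h_n=h(q_n+\cdot)-h(q_n)$. Any $\xi\in\partial h(q)$ satisfies $\|\xi\|\|q\|\geq h(q)-h(0)$. By \ref{A3}, for each $R$,
\begin{equation}\label{eq:steep}
\inf\{\|\xi\|:\xi\in\partial h_n(w),\ \|w\|\leq R\}\longrightarrow\infty .
\end{equation}
Let $d_n$ be the distance function of the closed convex set $C_n=\{h_n\leq0\}$. The $d_n$ are convex and $1$-Lipschitz, and they vanish at the origin. Along a subsequence they converge locally uniformly to a convex $d_\infty\geq0$. Put $C=\{d_\infty=0\}$.

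Let $F\subset\inter(C)$ be compact, and choose $r>0$ with $F+\B_{2r}(0)\subset C$. For large $n$ we have $d_n<r$ on $F+\B_{2r}(0)$. This forces $F+\B_r(0)\subset C_n$, since moving a point outside $C_n$ a distance $r$ directly away from its projection onto $C_n$ gives a point where $d_n>r$. For $w\in F$ and $\xi\in\partial h_n(w)$, it follows that
$$0\geq h_n(w+r\xi/\|\xi\|)\geq h_n(w)+r\|\xi\|.$$
By \eqref{eq:steep}, $h_n\to-\infty$ uniformly on $F$. As $h_n(0)=0$, the origin belongs to $C\setminus\inter(C)$.

Now let $w\notin C$ and $r=d_\infty(w)/2$. For large $n$, $h_n>0$ on $\B_r(w)$. We use a perturbation in the style of Ekeland's variational principle. The function
$$w'\mapsto h_n(w')+\frac{h_n(w)}r\|w'-w\|$$
is larger on the boundary of $\B_r(w)$ than at its center, so it has a minimizer $w'$ in the interior. At that point some $\xi\in\partial h_n(w')$ satisfies $\|\xi\|\leq h_n(w)/r$. By \eqref{eq:steep}, $h_n(w)\to+\infty$.
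\end{proof}

\end{document}
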